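# Rainbow stripes are the ground states of a color model of primary visual cortex at high gain and near threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the neural field model of Faugeras, Song and Veltz, in which the activity of the visual area V1 depends on two space variables, on saturation and on hue. We assume that there is no input, that the sigmoid is centered, and that the spatial kernel is a balanced difference of Gaussians with width ratio between 3/2 and 2. The even Fourier coefficients of the hue kernel are nonpositive. The odd ones beyond the first are nonnegative, $O(n^{-2})$, and at most one eighth of the first. This includes the hue kernel chosen by those authors. We minimize the Lyapunov function of the model over all doubly periodic states, with an arbitrary period lattice. At every sufficiently high gain, including the Heaviside limit, and at every gain slightly above threshold, the minimizers are exactly the *rainbow stripes* of one wavelength: states in which the preferred hue turns at a constant rate along one cortical direction. If the higher hue harmonics are small enough, this holds at every gain above threshold. For the original hue kernel, a bounded range of intermediate gains is left open. None of the planforms previously found by equivariant bifurcation theory is a minimizer at the gains we cover.

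## 1. Introduction

Since the work of Ermentrout and Cowan [3], geometric visual hallucinations have been modelled by patterns that form spontaneously in V1 when its excitability rises; see also [4]. Faugeras, Song and Veltz [1] added color to this theory, building on [2]. They fixed a square lattice, obtained stripes and spots from the equivariant branching lemma, and followed them numerically in a reduced model with one color variable. They were looking for stable states that exist over wide ranges of parameters. They observed that the local theory predicts existence well and stability poorly, and the full model was too large to be explored numerically.

Here we ask which state the full model prefers among *all* patterns, with no lattice chosen in advance. The answer is a rainbow stripe
$$V(r,\varrho,\theta)=V_*(\varrho,\theta+k\cdot r).$$
It is a stationary analogue of the travelling rolls of the Hopf problem [5]. It is absent from the list of planforms in [1], and it cannot occur in the reduced model, which has no circle of hues. Theorem 1 shows that rainbow stripes are the only minimizers of the energy at high gain and near threshold, under Hypothesis 1 below and for a centered sigmoid without input. When the higher hue harmonics are small, the two ranges of gain join.

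For a hue kernel with a single harmonic, such a result is what the Luttinger–Tisza argument for helical magnets [6, 7] leads one to expect. That argument fails for the kernel of [1]. The $n$-th hue harmonic of a rainbow has spatial frequency $nk$, where the spatial kernel is weak, and a competitor gains energy by moving this harmonic towards the peak. We must show that this gain is always outweighed, including for competitors with pinwheels and grain boundaries. At high gain there is no small parameter to help.

For related models of orientation maps, optimal layouts have been compared within families of planforms near onset [8]. Exact stripe formation in isotropic models has been proved for energies made of a perimeter and a nonlocal repulsion, by Daneri and Runa near a critical coupling [9] and by Reggiani for the Ohta–Kawasaki and Yukawa energies [10, 11]. Our energy has no perimeter term and has a circle of internal states. One of our tools, Proposition 4, is a scalar calibration in the spirit of [11] and of the entropies of Jin and Kohn [12]. The others transfer information from the first hue harmonic to the higher ones. We know of no earlier determination of the ground states of the color model.

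The article is organized as follows. Section 2 recalls the model and Section 3 states the result. Section 4 describes the spectrum of the connectivity and constructs the rainbows. Section 5 introduces a comparison kernel. Sections 6 and 7 treat infinite and finite gain, and Section 8 concludes. Two appendices contain the explicit estimates.

## 2. The model

### 2.1. Connectivity kernel

Let $r\in\mathbb R^2$ be the cortical position, $\varrho\in(0,1)$ the squared saturation and $\theta\in\mathbb R/2\pi\mathbb Z$ the hue. With zero input and zero threshold shift, the model of [1] reads
$$\partial_tV=-V+W\,\Upsilon(V),\qquad \Upsilon(V)=\frac1{1+e^{-\gamma V}}. \tag{1}$$
The operator $W$ integrates over the whole plane and over color, with kernel
$$w_s(r-r')\,e^{-\xi|\varrho-\varrho'|}\,w_a(\theta-\theta'),\qquad w_s(r)=\mu_se^{-|r|^2/2\alpha_s^2}-\nu_se^{-|r|^2/2\beta_s^2}.$$
Here $\xi,\mu_s,\nu_s>0$, and $w_a$ is even and integrable with $\int w_a\cos\theta>0$. Set $h_n=\int w_a\cos n\theta\big/\int w_a\cos\theta$.

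**Hypothesis 1.** We have $\int w_s=0$ and $b:=\beta_s/\alpha_s\in[3/2,2]$. Moreover $h_n\le0$ for even $n\geq 0$, $0\le h_n\le1/8$ for odd $n\ge3$, and
$$\delta:=\sup_{n\ge3\text{ odd}}n^2h_n<\infty .$$

**Remark.** The hue kernel of [1] is $0.6\,e^{-0.3|\theta|}-0.69\,e^{-0.4(\pi-|\theta|)}$ on $[-\pi,\pi]$. Up to a common factor and rounding, its coefficients are
$$\frac{0.2501}{n^2+0.09}+\frac{0.3545}{n^2+0.16}\quad(n\text{ odd}),\qquad \frac{0.1099}{n^2+0.09}-\frac{0.1975}{n^2+0.16}<0\quad(n\text{ even}).$$
Thus $h_3\approx0.1238$, $\delta\approx1.13$, and Hypothesis 1 holds. Three of the four diagrams in [1] use $b=1.9$, together with a cutoff of $w_s$ that we do not impose.

### 2.2. The energy

Let $\lambda_p$ be the top of the spectrum of $W$. The state $V=0$ loses stability at $\gamma_p=4/\lambda_p$. We put $T=\gamma_p/\gamma\in[0,1)$, where $T=0$ is the Heaviside limit.

A *state* is a measurable function $m(r,\varrho,\theta)\in[-1,1]$, periodic in $r$ with respect to some lattice. It stands for the centered activity $2\Upsilon(V)-1$. We write $\langle\cdot\rangle$ for the spatial mean and $[f]=\frac\pi{16}\int_0^{2\pi}f\,d\theta$. With $\Phi(m)=\int_0^m\operatorname{artanh}$, the energy per unit area is
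$$E_T(m)=\int_0^1\big\langle[\,2T\,\Phi(m)-\lambda_p^{-1}\,m\,Wm\,]\big\rangle\,d\varrho .$$
This is the usual Lyapunov function [13]. Along periodic solutions of (1), its time derivative is a negative multiple of $\int\langle[\partial_tV\,\partial_tm]\rangle\,d\varrho\ge0$.

## 3. Stationary solutions of least energy

**Theorem 1.** *Assume Hypothesis 1. There are gains $\gamma_1>\gamma_p$ and $\gamma_2<\infty$ with the following property. For each $\gamma\in(\gamma_p,\gamma_1]\cup[\gamma_2,\infty]$ there are a number $e_T<0$, a wave number $k_\gamma>0$ and a profile $M(\varrho,\theta)$ such that every state, whatever its lattice, satisfies*
$$E_T(m)\ge e_T .$$
*Equality holds if and only if*
$$m(r,\varrho,\theta)=M(\varrho,\theta+k\cdot r+\phi),\qquad |k|=k_\gamma,\quad\phi\in\mathbb R. \tag{2}$$
*The profile is odd in $\theta$, symmetric about $\pi/2$, and positive and nondecreasing on $(0,\pi/2]$. For $\gamma=\infty$ it is $\operatorname{sign}\sin\theta$.*

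*There is also $\delta_0>0$, depending only on $\xi$, such that if $\delta\le\delta_0$, the same conclusion holds for every $\gamma\in(\gamma_p,\infty]$.*

We call the states (2) *optimal rainbows*. Each planform of [1] is invariant under a reflection of the hue alone, and no rainbow is. At the gains of Theorem 1, every state with such a symmetry therefore has energy strictly above $e_T$.

**Corollary 2.** *Let the kernel and the gain be as in Theorem 1.*

(a) *Let $m_i$ be states, on possibly different lattices, with $E_T(m_i)\to e_T$. For every radius $\rho$, the $L^2$ distance from $m_i$ to the optimal rainbows over the disc $B_\rho(r_0)$ tends to zero on average over $r_0$. This applies to the minimizers on square tori whose side tends to infinity.*

(b) *If $\gamma<\infty$ and a torus carries optimal rainbows, they form a Lyapunov stable set of equilibria of (1) on that torus, for the $L^2$ norm of the activity.*

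Both results are proved in Section 7.3. We begin with a reduction. Call $f(\theta)$ *opponent* if $f(\theta+\pi)=-f(\theta)$. Write $m=m^o+m^e$, where $m^o$ is opponent and $m^e$ is $\pi$-periodic. We have $\Phi''\ge1$, the even $h_n$ are nonpositive, and the other two factors of $W$ are positive semidefinite. Hence
$$E_T(m)\ge E_T(m^o)+T\int\langle[(m^e)^2]\rangle,\qquad |m^e|\le1-|m^o|. \tag{3}$$
Until Section 7.3 all states are opponent, and all sums run over odd $n\geq1$.

## 4. The spectrum of $W$ and the rainbow profile

### 4.1. Notation

For opponent $f$ put $f_n=\frac i4\int_0^{2\pi}fe^{-in\theta}d\theta$. Then $[fg]=\sum\operatorname{Re}f_n\bar g_n$. The square wave $\sigma=\operatorname{sign}\sin\theta$ has $\sigma_n=1/n$, and $|f|\le1$ implies $|f_n|\le1$.

Let $K$ be the operator, and also the kernel, $e^{-\xi|\varrho-\varrho'|}$ normalized to have norm one. Its kernel is bounded above and below by positive constants. Unmarked integrals are taken over saturations. In a double integral, $\check f$ denotes $f$ evaluated at the second saturation.

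The Fourier transform of $w_s$ is maximal at some wave number $k_c$. Divided by its maximum, it equals $j(|k|^2/k_c^2)$, where
$$j(1+t)=\frac{\beta e^{-\alpha t}-\alpha e^{-\beta t}}{\beta-\alpha},\qquad\alpha=\frac{2\ln b}{b^2-1},\quad\beta=b^2\alpha .$$
Hypothesis 1 gives $\alpha\ge0.462$, $0.854\le\alpha\beta\le1$, $\alpha+\beta\le2.311$ and $\beta/(\beta-\alpha)\le1.8$. Writing averages over $y\in[\alpha,\beta]$, we have
$$j'(1+t)=-\alpha\beta\operatorname{avg}\,te^{-yt},\qquad j''(1+t)=\alpha\beta\operatorname{avg}\,(yt-1)e^{-yt}. \tag{4}$$
For $t\ge3$, we also have $j(1+t)\le1.8\,e^{-0.462t}$ and $|j'(1+t)|\le0.832\,e^{-0.462t}$.

To study a rainbow with $|k|^2=\kappa k_c^2$, we rescale lengths so that $|k|=1$. We set $J(s)=j(\kappa s)$, $J_n=J(n^2)$ and $J_n'=J'(n^2)$. Functions of $s\ge0$ act on periodic fields through $s=-\Delta$. With $\langle f,g\rangle=\operatorname{Re}\langle f\bar g\rangle$ and $\|f\|^2=\langle f,f\rangle$,
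$$E_T(m)=2T\int\langle[\Phi(m)]\rangle-\sum h_n\iint K\,\langle m_n,J\check m_n\rangle .$$
We measure the distance to the circle $|k|=1$, and the dependence on saturation, by
$$\ell(s)=\frac{2(s-1)}{s+1},\qquad \mathcal D(u)=\int\|\ell u\|^2+\iint\|u-\check u\|^2 .$$
We shall use the bound $\|f\|^2\le C(\langle f,Jf\rangle+\|\ell f\|^2)$. For real $\mu(\varrho)$ we shall also use the identity
$$\iint K\mu\check\mu\,\langle u,J\check u\rangle=\int\mu\,K\mu\,\langle u,Ju\rangle-\frac12\iint K\mu\check\mu\,\langle u-\check u,J(u-\check u)\rangle. \tag{5}$$
The constants $c,C>0$ never depend on the lattice, the state, $n$ or $T$. In Section 4.2, Proposition 6, Lemma 8 and Section 7.1 they depend only on $\xi$.

### 4.2. The profile

Let $\mathcal P$ be the class of profiles $M(\varrho,\theta)$ that are odd in $\theta$, symmetric about $\pi/2$, and nondecreasing on $(0,\pi/2)$ with values in $[0,1]$. For these, $nM_n=\int_{[0,\pi/2)}\cos n\theta\,dM$. Since $|\cos n\theta|\le n|\cos\theta|$, we get $|M_n|\le\min(M_1,1/n)$. The rainbow with parameters $(\kappa,M)$ has energy
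$$e_T(\kappa,M)=2T\int[\Phi(M)]-\sum h_nJ_n\int M_nKM_n .$$
By weak compactness this attains its minimum $e_T$ on $[0.9,1.1]\times\mathcal P$. Fix a minimizer and put $a=\|M_1\|_{L^2(0,1)}$. Define the opponent function $V$ and the function $\Lambda(\varrho)$ by
$$V_n=h_nJ_nKM_n,\qquad \Lambda=\sum n^2h_nJ_n'\,M_nKM_n .$$

**Proposition 3.** *For $0\le T<1$ the following hold.*

(a) *$M=\tanh(V/T)$, with $M=\sigma$ if $T=0$. Moreover $V\asymp a\sin\theta$ on $(0,\pi)$, and $M_1\asymp KM_1\asymp a$.*

(b) *$|M_n|\le Ca^3/n$ for $n\ge3$, and $0<a^2\le C(1-T)$. If $T\le1/2$, then $a\ge c$.*

(c) *$\int\Lambda=0$ and $0\le1-\kappa\le C\delta a^4$. If $T=0$, then $0.995<\kappa\le1$.*

*Proof.* Take $\kappa=1$ and a small multiple of $\sin\theta$ times the positive eigenfunction of $K$. This shows that $e_T<0$, and that $e_T\le-c$ for $T\le1/2$. Since $e_T\ge-Ca^2$, the lower bounds on $a$ follow.

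We have $J_1\ge0.99$ and $\sum_{n\ge3}n^2h_nJ_n\le0.08$. Hence $V/\sin\theta$ and $\partial_\theta V/\cos\theta$ are both comparable to $KM_1\asymp\int M_1$. In particular $\tanh(V/T)\in\mathcal P$. The quadratic part of $e_T(\kappa,\cdot)$ is concave. Linearizing it at $M$ shows that $\tanh(V/T)$ has strictly lower energy unless it equals $M$. The values $M_1(\varrho)$ are then mutually comparable, by concavity of $\tanh$. This proves (a).

For $T\le1/2$, part (b) follows from $|M_n|\le1/n$. For $T\ge1/2$, the function $M-V/T$ has total variation $O(a^3)$ in $\theta$. Thus $M_n=T^{-1}h_nJ_nKM_n+O(a^3/n)$, and $T^{-1}h_nJ_n\le1/4$. This bounds $M_n$ first in $L^2$ and then uniformly. The bound on $a^2$ follows from $e_T<0$ and $2\Phi(m)\ge m^2+m^4/6$.

By (4), $j'(\kappa)\ge0.854(1-\kappa)$ for $\kappa\le1$. For $\kappa\geq0.9$ we have $\sum_{n\ge3}|j'(n^2\kappa)|\le0.032$ and $\sum_{n\ge3}n^2h_n|j'(n^2\kappa)|\le0.04$. So the energy is decreasing in $\kappa$ at $0.9$ and increasing for $\kappa>1$. The minimum is therefore interior, which means $\int\Lambda=0$. This identity and (b) give $1-\kappa\le C\delta a^4$. For $T=0$ it gives $0.854(1-\kappa)\le0.032/8$. ∎

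Let $\kappa_0$ be the value of $\kappa$ chosen for $T=0$, and put $\vartheta(\kappa)=\sum h_nJ_n'$. Then $\vartheta(\kappa_0)=0$.

## 5. A comparison kernel

Let
$$R(s)=\frac2{2+(s-s_0)^2},\qquad R_n=R(n^2),\quad R_n'=R'(n^2),$$
where $s_0\in(1.007,1.008)$ is chosen so that $\sum R_n'=0$. The sum changes sign on that interval.

**Proposition 4.** *Every opponent state $m(r,\theta)$ satisfies $\sum\langle m_n,Rm_n\rangle\le\sum R_n/n^2$.*

The proof is in Appendix A. Next we compare $h_nJ$ with $R/2$, harmonic by harmonic. Put $G_n=h_nJ-R/2$. For $n\ge3$ put
$$g_n=-G_n(n^2),\qquad d_n=G_n'(n^2),\qquad \ell_n(s)=\frac{4n^2(s-n^2)}{s+3n^2}.$$
With $d=\sum_{n\ge3}d_n$, define
$$H(s)=\frac{0.48\,d\,(s-1)}{0.48+d(s-1)},\qquad N=G_1(1)-G_1-H .$$

**Proposition 5.** *For $\kappa$ near $\kappa_0$ the following hold.*

(a) *For $n\ge3$, $G_n\le-g_n+d_n\ell_n$ on $[0,\infty)$ and $0<g_n\le4n^2d_n$. Moreover $d\le0.0039$ and $\sum_{n\ge3}4n^2d_n\le0.154$.*

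(b) *$G_1(1)\ge0.499$, and $N\ge c\,\ell^2-\vartheta\ell$ on $[0,\infty)$.*

The proof is in Appendix B.

The symbol $\ell_n$ allows us to pass from the first harmonic to the $n$-th. Indeed $\ell_n(s)=\min_y\{4n^2(1-y)^2+(s-n^2)y^2\}$. Also, the map $u\mapsto u^{(n)}:=u^n/|u|^{n-1}$ is $n$-Lipschitz and preserves the modulus. Therefore, for $f\in L^2$ and $u\in H^1$,
$$\langle f,\ell_nf\rangle\le4n^2\|f-u^{(n)}\|^2+n^2\big(\|\nabla u\|^2-\|u\|^2\big). \tag{6}$$

The next result says that if a phase field is close to frequency $1$, then its $n$-th power is close to frequency $n$. No regularity is required, so pinwheels are allowed.

**Proposition 6.** *Let $w$ be measurable and periodic with $|w|=1$. For odd $n$ and $\kappa\in[0.9,1.1]$,*
$$\|(J-J_n)w^n\|^2+\big|\langle w^n,(J-J_n)w^n\rangle-n^2J_n'\langle w,\ell w\rangle\big|\le Cn^2\|\ell w\|^2 .$$

*Proof.* For $n=1$ this is Taylor's formula. For $n\ge3$, apply (6) with $f=w^n$ and $u=2(1-\Delta)^{-1}w=w-\ell w/2$. This gives
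$$D_n:=n^2\langle w,\ell w\rangle+n^4\|\ell w\|^2-\langle w^n,\ell_nw^n\rangle\ge0 .$$
Put $P_n=R-R_n-R_n'\ell_n$, $t=s-s_0$, $\tau=n^2-s_0$ and $\mu=3n^2+s_0$. A direct computation gives
$$P_n(s)=\frac{2(s-n^2)^2\big\{(2\tau\mu+\tau^2-2)t+(\tau^2-2)\mu-4\tau\big\}}{(2+t^2)(2+\tau^2)^2(s+3n^2)}\asymp\frac{(s-n^2)^2}{n^4(1+s)^2}.$$
Apply Proposition 4 to $\sigma(\theta+\arg w)$, whose harmonics are $w^n/n$. We have $R-R_1\ge R_1'\ell-C\ell^2$. The terms in $\langle w,\ell w\rangle$ cancel because $\sum R_n'=0$, and we are left with
$$\sum_{n\ge3}n^{-2}\big(\langle w^n,P_nw^n\rangle+|R_n'|D_n\big)\le C\|\ell w\|^2 .$$
Hence $\langle w^n,P_nw^n\rangle\le Cn^2\|\ell w\|^2$ and $D_n\le Cn^8\|\ell w\|^2$.

The function $J$ and its derivatives decay exponentially. Treating separately $s\le n^2/2$, $n^2/2\le s\le2n^2$ and $s\ge2n^2$, we find $(J-J_n)^2+|J-J_n-J_n'\ell_n|\le CP_n$. Since $n^8J_n'$ is bounded, the result follows. ∎

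## 6. Infinite gain

The *phase* of a state is $w(r,\varrho)=m_1/|m_1|$, with $w=1$ where $m_1=0$.

**Proposition 7.** *For $\kappa$ near $\kappa_0$, every opponent state satisfies*
$$E_0(m)-e_0(\kappa,\sigma)\ge c\Big(\int\langle1-|m_1|\rangle+\mathcal D(w)\Big)-\vartheta\int(K1)\,\langle w,\ell w\rangle .$$

*Proof.* We first fix $\varrho$. Let $u=0.48\,(0.48+d(-\Delta-1))^{-1}m_1$, so that
$$\langle m_1,Hm_1\rangle=0.48\|m_1-u\|^2+d\big(\|\nabla u\|^2-\|u\|^2\big). \tag{7}$$
Put $Y_n=u^{(n)}/n$ and $\mathcal C=|m_1-u|^2+1-|m_1|^2$. We claim that, pointwise and for $n\ge3$,
$$|m_n-Y_n|^2\le3.1\,\mathcal C,\qquad n^{-2}-|m_n|^2\le\mathcal C-|m_n-Y_n|^2. \tag{8}$$

Rotate the hue so that $u=A\ge0$. Let $L=\int_0^\pi(1-m)\sin\theta=2(1-\operatorname{Re}m_1)$, so that $\mathcal C=(A-1)^2+AL$. Let $y=\frac12\int_0^\pi(1-m)$. Then $|m_n-1/n|\le\min(y,4/3)$. Moving the mass of $1-m\in[0,2]$ to the ends of $(0,\pi)$ shows that
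$$L\ge4\big(1-\cos(y/2)\big). \tag{9}$$
It follows that $|m_n-1/n|^2\le2.1L$.

If $A\le1$, write $m_n-Y_n=(1-A)m_n+A(m_n-1/n)$. If $A\ge1$, write it as $(m_n-1/n)-(A-1)/n$. In both cases the Cauchy–Schwarz inequality gives the first half of (8). The second half follows from the identity
$$n^{-2}-|m_n|^2+|m_n-Y_n|^2=\frac{(A-1)^2}{n^2}+\frac{A}n\int_0^\pi(1-m)\sin n\theta$$
and from $\sin n\theta\le n\sin\theta$.

Now use Proposition 5(a), inequality (6) with $f=nm_n$, and (8). For $n\ge3$ they give
$$\langle m_n,G_nm_n\rangle-\frac{G_n(n^2)}{n^2}\le3.1\cdot4n^2d_n\langle\mathcal C\rangle+d_n\big(\|\nabla u\|^2-\|u\|^2\big).$$
Since $3.1\cdot0.154<0.48$, identity (7) bounds the sum over $n\ge3$ by $\langle m_1,Hm_1\rangle+0.48(1-\|m_1\|^2)$. For the first harmonic we have exactly
$$\langle m_1,G_1m_1\rangle-G_1(1)=-G_1(1)\big(1-\|m_1\|^2\big)-\langle m_1,(H+N)m_1\rangle .$$
Add these two relations and one half of the inequality of Proposition 4. By Proposition 5(b),
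$$\sum h_n\Big(\frac{J_n}{n^2}-\langle m_n,Jm_n\rangle\Big)\ge c\big(1-\|m_1\|^2+\|\ell m_1\|^2\big)-\vartheta\langle m_1,\ell m_1\rangle .$$

Multiply by $K1$, integrate in $\varrho$, and use (5) with $\mu=1$. The double integrals produced by (5) have the favorable sign. The one with $n=1$, together with $\int\|\ell m_1\|^2$, controls $\mathcal D(m_1)$. Finally $\|m_1-w\|^2\le\langle1-|m_1|\rangle$ and $\vartheta$ is small, so we may replace $m_1$ by $w$. ∎

Take $\kappa=\kappa_0$, so that $\vartheta=0$. Then $E_0(m)\ge e_0$. Equality forces $m=\sigma(\theta+\arg w)$, with $w$ independent of $\varrho$ and $\Delta w+w=0$. Such a $w$ is smooth. Writing $w=e^{i\phi}$ locally, we get $\Delta\phi=0$ and $|\nabla\phi|=1$. Thus $\phi_{r_1}-i\phi_{r_2}$ is holomorphic of constant modulus, and **$w$ is a plane wave**. In particular $\kappa_0$ is the only optimal value of $\kappa$ at $T=0$.

## 7. Finite gain

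Let $(\kappa,M)$ be the minimizer of Section 4.2 for some $T>0$. Put $U=V/T$ and $\Psi=\ln\cosh$. For an opponent function $f(\theta)$ with $|f|\le1$, and for $A\ge0$, define at each saturation
$$X_A(f)=T\big[\,2\Phi(f)+2\Psi(U)-2AUf+(A^2-1)UM\,\big].$$
In particular $X_1(f)=2T[\Phi(f)-\Phi(M)]-2[V(f-M)]$.

**Lemma 8.** *We have*
$$X_A(f)\ge c\big(a^4(A-1)^2+\|f-AM\|_{L^1}^2\big),\qquad X_A(f)\ge T\,[(f-AM)^2].$$
*If $T\le1/2$, then $\int|f-M|\,|\sin\theta|\,d\theta\le C\big(\sqrt{TX_1(f)}+X_1(f)\big)$.*

*Proof.* We refine the quadratic bound on $\ln\cosh$ used by Kearns and Saul [14]. It suffices to work on $(0,\pi)$, where $U>0$. The function $\Psi(y)/y=\int_0^1\tanh(ty)\,dt$ is concave for $y>0$. Its tangent at $y=U$ gives $2\Psi(y)\le2p_1|y|+p_2y^2$, where
$$p_1=\frac{2\Psi(U)}U-M\asymp\min(U^3,1),\qquad p_2=\frac{2(UM-\Psi(U))}{U^2}\asymp\min(1,U^{-2}).$$
Note that $M=p_1+p_2U$. Proposition 3 gives $p_1\le Ca^3$, $T[p_1U]\ge ca^4$ and $[p_2]\le CT$.

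By Legendre duality, $f=f^s+f^q$ with $|f^s|\le p_1$ and $2\Phi(f)\ge(f^q)^2/p_2$. Put $\eta=p_1-f^s\in[0,2p_1]$. Then
$$X_A(f)\ge T\Big[\frac{(f^q-Ap_2U)^2}{p_2}+2AU\eta+p_1U(A-1)^2\Big]. \tag{10}$$
The last term controls $a^4(A-1)^2$. By Cauchy–Schwarz, the first controls $\|f^q-Ap_2U\|_{L^1}^2$.

Since $0\le\eta\le Ca^3$, we have $\|\eta\|_{L^1}^2\le Ca^3\int\eta\sin\theta$. This is controlled by the middle term if $A\ge1/2$. If $A\le1/2$, it is at most $Ca^6$, which the last term controls. The first inequality now follows from
$$f-AM=(f^q-Ap_2U)-\eta+(1-A)p_1 .$$

The last two terms in (10) add up to at least $U(f^s-Ap_1)^2/p_1$. The whole bracket is therefore at least $(f-AM)^2U/M\ge(f-AM)^2$. This is the second inequality. The third follows from (10) with $A=1$, since $p_2\sin^2\theta\le CT^2$ when $T\le1/2$. ∎

Let $m$ be an opponent state with phase $w$. At each $(r,\varrho)$, let $f$ be $m$ with its hue rotated so that $f_1=|m_1|$. Put
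$$z=f-M,\qquad B=X_1(f),\qquad Z_n=w^nz_n .$$
Then $m_n=M_nw^n+Z_n$. Expanding the energy and using (5), we obtain
$$E_T(m)-e_T=\int\langle B\rangle+\sum h_n\mathcal Q_n, \tag{11}$$
where
$$\begin{aligned}\mathcal Q_n={}&-\int M_nKM_n\,\langle w^n,(J-J_n)w^n\rangle+\frac12\iint KM_n\check M_n\,\langle w^n-\check w^n,J(w^n-\check w^n)\rangle\\&+2\iint K\check M_n\,\langle Z_n,J_nw^n-J\check w^n\rangle-\iint K\langle Z_n,J\check Z_n\rangle .\end{aligned} \tag{12}$$
Proposition 6 evaluates the first term. Together with $\|w^n-\check w^n\|\le n\|w-\check w\|$, it also gives
$$\iint\Big(\|w^n-\check w^n\|^2+\|J_nw^n-J\check w^n\|^2\Big)\le Cn^2\mathcal D(w). \tag{13}$$
The terms of first order will add up to $-\int\Lambda\langle w,\ell w\rangle$. Because $\int\Lambda=0$, this is in fact of second order:
$$\Big|\int\Lambda\langle w,\ell w\rangle\Big|=\Big|\iint\Lambda\,\langle w-\check w,\ell(w+\check w)\rangle\Big|\le C\|\Lambda\|_\infty\mathcal D(w). \tag{14}$$

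### 7.1. Near threshold, or weak harmonics

Suppose that $\delta a$ is small, and that either $\delta$ is small or $T\ge1/2$. By Proposition 3(b), this covers two cases: $T$ near $1$ for any fixed $\delta$, and every $T\in(0,1)$ for $\delta\le\delta_0$.

Write $m_1=M_1u$ with $u=Aw$. Put $X=X_A(f)$ and $\tilde z=f-AM$, so that $\tilde z_1=0$. Then
$$B-V_1M_1(A-1)^2=X+\sum_{n\ge3}V_n\big(2(A-1)\operatorname{Re}\tilde z_n+(A-1)^2M_n\big).$$
By Proposition 3(b) and Lemma 8, the last sum is $O(\delta aX)$.

Applying (5) directly to $m_1=M_1u$, we can rewrite the first harmonic as
$$\mathcal Q_1=\int M_1KM_1\langle u,(J_1-J)u\rangle-\int V_1M_1\langle(A-1)^2\rangle+\frac12\iint KM_1\check M_1\langle u-\check u,J(u-\check u)\rangle .$$
Since $\kappa$ is close to $1$, we have $J_1-J\ge c\,\ell^2-J_1'\ell$, with $J_1'=O(\delta a^4)$. Put
$$\mathcal X=\int\langle X\rangle+a^2\mathcal D(u).$$
Lemma 8 gives $a^4\|u-w\|^2\le C\langle X\rangle$, and hence $a^4\mathcal D(w)\le C\mathcal X$. Therefore
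$$\int\langle B\rangle+\mathcal Q_1\ge\int\langle X\rangle+ca^2\mathcal D(u)-J_1'\int M_1KM_1\langle w,\ell w\rangle-C\delta a\,\mathcal X .$$

For $n\ge3$ we have $z_n=\tilde z_n+(A-1)M_n$, so $\int\|Z_n\|^2\le C\mathcal X$. We also have $n|M_n|\le Ca^3$. By (12), (13) and Proposition 6,
$$\mathcal Q_n\ge-n^2J_n'\int M_nKM_n\langle w,\ell w\rangle-2\int\|\tilde z_n\|^2-Ca\,\mathcal X .$$
The sum $2\sum_{n\ge3}h_n|\tilde z_n|^2$ is at most $X/2$ in both cases, by Lemma 8. If $\delta$ is small, it is at most $C\delta X$. If $T\ge1/2$, it is at most $[\tilde z^2]/4\le X/2$.

Finally $\sum_{n\ge3}h_n\le C\delta$ and $\|\Lambda\|_\infty\le C\delta a^6$. Summing and using (14), we obtain
$$E_T(m)-e_T\ge c\,\mathcal X. \tag{15}$$

### 7.2. High gain

Now fix the kernel and let $T\to0$. The higher harmonics are no longer small, so we compare $m$ with a state to which Proposition 7 applies.

The functions $e_T(\cdot,\cdot)$ converge uniformly to $e_0(\cdot,\cdot)$, so $\kappa\to\kappa_0$. Proposition 3(a) gives $\|M-\sigma\|_{L^1}\le CT$ at every saturation. Put
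$$\omega_n=\min(1,nT^{1/4}).$$
Then $n|M_n-1/n|\le C\omega_n$ and $\sum h_n\omega_n\to0$. Also $\Lambda\to\vartheta(\kappa_0)K1=0$ uniformly.

Call $(r,\varrho)$ *good* if $B\le\sqrt T$, and *bad* otherwise. Define
$$m^0=\begin{cases}\sigma(\theta+\arg w)&\text{at good points},\\ m&\text{at bad points}.\end{cases}$$
The phase of $m^0$ is again $w$. Identities (11) and (12) are algebraic. They hold for $m^0$ with $T=0$, the profile $\sigma$ and the present value of $\kappa$. We mark the corresponding quantities with a superscript $0$. Thus $V^0_n=h_nJ_nK1/n$, and
$$B^0=-2[V^0z^0]\asymp1-|m^0_1| .$$
We claim that
$$B^0=\begin{cases}0&\text{at good points},\\ \big(1+O(\sqrt T)\big)B&\text{at bad points},\end{cases}\qquad |z_n|\le C\sqrt B,\qquad|z_n-z_n^0|\le C\omega_n\sqrt B. \tag{16}$$

The bound on $z_n$ is Lemma 8 with $A=1$. At a bad point, $B=B^0+O(T)$ and $z-z^0=\sigma-M$, which proves the rest of the claim there.

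At a good point $z^0=0$. The choice of phase gives $\int_0^\pi z\cos\theta=0$, so
$$z_n=\frac12\int_0^\pi z\,\big(\sin n\theta+i(\cos n\theta-\cos\theta)\big)\,d\theta .$$
The factor multiplying $z$ is $O(n\sin\theta)$. The last part of Lemma 8 then gives $|z_n|\le Cn(\sqrt{TB}+B)\le CnT^{1/4}\sqrt B$. This proves (16).

Put $\mathcal Y=\int\langle B\rangle+\mathcal D(w)$. Subtract the two versions of (12) term by term, using Proposition 6, (13) and (16). For every $n\ge1$,
$$\mathcal Q_n-\mathcal Q_n^0=-J_n'\int\big(n^2M_nKM_n-K1\big)\langle w,\ell w\rangle+O(\omega_n\mathcal Y).$$
Multiply by $h_n$ and sum:
$$E_T(m)-e_T=E_0(m^0)-e_0(\kappa,\sigma)+\int\langle B-B^0\rangle-\int(\Lambda-\vartheta K1)\langle w,\ell w\rangle+o(1)\,\mathcal Y .$$
Now apply Proposition 7 to $m^0$. The two terms containing $\vartheta$ cancel, and (14) absorbs the term containing $\Lambda$. The good points are controlled by $B-B^0=B$, and the bad points by $1-|m_1^0|\asymp B$. For all sufficiently small $T$ we conclude that
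$$E_T(m)-e_T\ge c\,\mathcal Y. \tag{17}$$

### 7.3. End of the proofs

*Proof of Theorem 1.* Combine Proposition 7, (9), (15), (17) and Lemma 8. At each gain in the statement, every opponent state satisfies
$$E_T(m)-e_T\ge c_T\Big(\int\big\langle\|m-M(\varrho,\cdot+\arg w)\|_{L^1}^2\big\rangle+\mathcal D(w)\Big), \tag{18}$$
where $c_T>0$ does not depend on the lattice. If the right side vanishes, then $w$ is independent of $\varrho$ and is a plane wave, as in Section 6. By (3), the $\pi$-periodic part of a minimizing state vanishes. Conversely, the states (2) have energy $e_T$. ∎

*Proof of Corollary 2.* By (3) and (18), we can choose saturations $\varrho_i$ such that $w_i=w(\cdot,\varrho_i)$ satisfies $\|\ell w_i\|\to0$ and $m_i-M(\varrho,\theta+\arg w_i)\to0$ in mean square. Put $u_i=2(1-\Delta)^{-1}w_i$. Then $\|u_i-w_i\|\to0$ and $\|\Delta u_i+u_i\|\to0$.

Both errors are therefore small on $B_{2\rho}(r_0)$, except for a vanishing proportion of centers $r_0$. By interior elliptic estimates and compactness, $u_i$ is then close on $B_\rho(r_0)$ to a solution of $\Delta u+u=0$ with $|u|=1$, that is, to a plane wave. The minimal energy on large square tori tends to $e_T$, because their dual lattices approach the circle $|k|=k_\gamma$. This proves (a).

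On a fixed torus, the same argument shows that states of energy close to $e_T$ are close in $L^2$ to the optimal rainbows. The energy is continuous in $L^2$ and nonincreasing along (1). This proves (b). ∎

## 8. Conclusion

Under Hypothesis 1, at high gain and near threshold, the four-dimensional color model selects a single pattern up to symmetry. All its hypercolumns have the same tuning curve, and the preferred hue advances linearly across the cortex. Through the log-polar retinotopic map, this pattern is seen as rings, rays or logarithmic spirals that run through the whole circle of hues. The coupling between position and hue is essential to it, and is lost when color is restricted to one opponent axis.

Several questions remain. The constants $\gamma_1$, $\gamma_2$ and $\delta_0$ are not explicit. We do not show that the hue kernel of [1] satisfies $\delta\le\delta_0$, so for that kernel the gains between $\gamma_1$ and $\gamma_2$ are not covered. We expect the theorem to hold there too. We have also not treated a shifted sigmoid, for which [1] finds snaking and localized states. Finally, the theorem concerns global minimizers and does not exclude other locally stable patterns.

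## Appendix A. Proof of Proposition 4

The notation of this appendix is local. Let $Q(s)=2+(s-s_0)^2=2/R(s)$, and put
$$u(x)=\frac4\pi\sum\frac{\sin nx}{nQ(n^2)},\qquad f=u''+s_0u,\qquad q=\frac8{\pi^2}\sum\frac1{n^2Q(n^2)}>0.405 .$$
We shall prove that every real periodic $v\in H^2$ satisfies
$$\big\langle(\Delta v+s_0v)^2+2v^2-2|v|\big\rangle\ge-q. \tag{19}$$
Taking $v=Q^{-1}m(\cdot,\theta)$ gives $\langle m,Q^{-1}m\rangle\le q$ for each $\theta$. Integration in $\theta$ then gives the proposition.

### A.1. The calibration

On $(0,\pi)$ we have $f''+s_0f+2u=1$, and both $u$ and $f^2+2u^2$ have mean $q$. The choice of $s_0$ means that $\int_0^{\pi/2}u'f'=0$. Differentiating and then averaging, we obtain the first integral
$$2|u|-f^2-2u^2+2u''f-2u'f'=q .$$
On $[-\pi/2,\pi/2]$ define
$$\Gamma=4\int_x^{\pi/2}u'f',\qquad g=\int_x^{\pi/2}\Gamma,\qquad F_1=2(\Gamma+u'f+uf'),\qquad F_2=-\Gamma-2uf' .$$
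The functions $\Gamma,F_1,F_2$ are odd and vanish at $\pm\pi/2$. The equation and the first integral give
$$F_1'=2(q-|u|),\qquad F_2'=f^2+2u^2-q .$$
Finally, put
$$D=u'^2-uu'',\qquad H=\frac{2u'g+u\Gamma}{u'D},\qquad Y=\frac{u(u'F_1'-u''F_1)}{2u'D},\qquad P=\frac{F_1}{u'}-Y .$$

**Lemma 9.** *We have $\min D>0$. On $(-\pi/2,\pi/2)$, we have $u'>0$, $0<H<4$ and*
$$\frac{Y^2}H+\frac{P^2}{4-H}\le0.38 .$$

Assume the lemma for now. It makes $(v,p)=\lambda\,(u(x),u'(x))$ a system of polar coordinates on the half-plane $p\ge0$, with $\lambda_p=u'/D$ and $x_p=-u/(\lambda D)$. Define
$$F(v,p)=\lambda^2F_2+\lambda F_1,\qquad G(v,p)=\lambda^2g .$$
The formulas above give
$$F_p=2\lambda f-(\lambda-1)(P-Y),\qquad F-pF_p=\lambda^2\Gamma-2(\lambda-1)pY,\qquad G_p=pH .$$

By density, we may take for $v$ a nonconstant trigonometric polynomial. Let $p=|\nabla v|$ and $\nu=\nabla v/p$, and let $e$ be a unit vector orthogonal to $\nu$. Put $\chi=v_{ee}$ and $\eta=\Delta v-\lambda u''(x)$. The field
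$$\Xi=F\,\nu+\frac{G}{p^2}\operatorname{cof}(\nabla^2v)\,\nabla v$$
is Lipschitz, because $F_1/u'$, $F_2/u'$ and $g/u'^2$ are Lipschitz in $x$. Its divergence thus has mean zero. Almost everywhere, with $\partial_x$ taken at fixed $\lambda$,
$$\operatorname{div}(F\nu)=F_x+F_p\,\eta+(F-pF_p)\frac\chi p,$$
$$\operatorname{div}(\Xi-F\nu)=G_v\chi+H\det\nabla^2v=-\lambda^2\Gamma\frac\chi p+H(\eta\chi-\chi^2-v_{\nu e}^2).$$
Since $\Delta v+s_0v=\lambda f+\eta$, it follows that
$$\begin{aligned}(\Delta v+s_0v)^2+2v^2-2|v|+q-\operatorname{div}\Xi={}&H\Big(\chi-\frac\eta2+\frac{Y(\lambda-1)}H\Big)^2+Hv_{\nu e}^2\\&+\Big(q-\frac{Y^2}H\Big)(\lambda-1)^2+P(\lambda-1)\eta+\Big(1-\frac H4\Big)\eta^2 .\end{aligned}$$
The right side is nonnegative by Lemma 9, because $0.38<q$. This proves (19). ∎

### A.2. Proof of Lemma 9

By parity, let $0\le x<\pi/2$. Write $S=\sin x$, $C=\cos x$, $\tau=\pi/2-x$, and
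$$I=\frac{C^3}{1+2S},\qquad\varphi=\tau\tan x-\frac12 .$$
The function $\varphi$ increases from $-1/2$ to $1/2$ and vanishes at $S=0.394\ldots$ Differentiation proves the classical bounds $3C/(2+S)\le\tau\le C(2+S)/(1+2S)$, and then
$$\int_x^{\pi/2}C^2\le I,\qquad\int_x^{\pi/2}C^2\varphi=\frac{S(C-\tau S)}2\ge\frac{SI}2,\qquad\int_x^{\pi/2}I\le\frac{CI}2,\qquad\int_x^{\pi/2}SI\ge\frac{C^4}{12}.$$

Suppose that $\int_0^{\pi/2}C^2\psi=0$. Suppose also that, for some constants $k,\epsilon\geq0$, we have $\psi\ge k\varphi-\epsilon$ where $\varphi\ge0$ and $\psi\le k\varphi+\epsilon$ where $\varphi\le0$. Then
$$\int_x^{\pi/2}C^2\psi\ge\Big(\frac k2-2.54\,\epsilon\Big)SI. \tag{20}$$
To see this, integrate over $[x,\pi/2]$ if $\varphi(x)\ge0$, using $I\le2.54\,SI$. Otherwise integrate over $[0,x]$, using $\int_0^xC^2\le S\le2.54\,SI$.

**The profile.** Write $u=a\,(S+\sum_{n\ge3}\epsilon_n\sin nx)$, where $a=4/(\pi Q(1))$ and $\epsilon_n=Q(1)/(nQ(n^2))$. The sums of $\epsilon_n$, $n\epsilon_n$ and $n^2\epsilon_n$ are less than $0.012$, $0.036$ and $0.123$. Put $\omega=u'/(aC)$. From $|\sin nx|\le nS$ and $|\cos nx|\le nC$ we get
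$$0\le u\le1.036\,aS,\qquad|\omega-1|\le0.123,\qquad\omega(0)\le1.036 .$$
The part of $D/a^2-1$ that is linear in the $\epsilon_n$ is bounded by $\sum(1+n^2)\epsilon_n$. Hence $D\ge0.86\,a^2$.

Next compare the Fourier series of $f'$ with $\sum_{n\ge3}2\cos nx/(n^2-1)=-C\varphi$. This gives
$$\Big|\frac{f'}{aC}-\varphi\Big|\le(s_0-1)+\frac{Q(1)-2}4+Q(1)\sum_{n\ge3}n\Big|\frac1{n^2-1}-\frac{n^2-s_0}{Q(n^2)}\Big|\le0.032 .$$
So $\psi=(u'''+u')/(aC)$ is within $0.041$ of $\varphi$. We have $\int_0^{\pi/2}C^2\psi=0$ and $C^2\omega'=-\int_x^{\pi/2}C^2\psi$. By (20), $\omega$ is decreasing, and so $0.877\le\omega\le1.036$.

**Bounds on $H$.** Apply (20) to $\psi=\omega f'/(aC)$, with $k=0.877$ and $\epsilon=0.0332$. Together with $f'\le0.532\,aC$, this gives $1.41\,a^2SI\le\Gamma\le2.21\,a^2I$. Therefore
$$\frac{1.41\,a^2}D\Big(\frac{C^4}6+\frac u{u'}SI\Big)\le H\le\frac{2.21}{0.86}\,\frac{C^2(C^2+1.182\,S)}{1+2S}\le2.6\,C^2. \tag{21}$$

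**Bounds on $Y$.** We have $F_1''=-2u'$, and $F_1$ vanishes at $0$ and $\pi/2$. By comparison,
$$0\le F_1\le2.072\,a\,(C-2\tau/\pi)\le0.76\,aC .$$
Also $0\le-u'''=s_0u'-f'\le1.58\,aC$. Since $\omega$ is decreasing, it follows that
$$0\le u'F_1'-u''F_1=\int_x^{\pi/2}\big(2u'^2+u'''F_1\big)\le2a^2\omega^2I .$$
Thus $0\le Y\le a\,u\,\omega I/(CD)\le1.25\,S/(1+2S)$. Apply the arithmetic–geometric mean inequality to the lower bound in (21):
$$\frac{Y^2}H\le\frac{\sqrt6}{2.82}\cdot\frac{1.036^4}{0.86}\cdot\frac{SC}{(1+2S)^{3/2}}\le0.18 .$$
In the last step we used $SC(1+2S)^{-3/2}\le SC(8S)^{-3/4}\le0.154$.

**Bounds on $P$.** Bounding a concave function by its tangent at $S=0.7$, we get
$$\frac{F_1}{u'}\le2.363\Big(1-\frac6{\pi(2+S)}\Big)\le0.26+0.62\,S .$$
The same bound holds for $Y$, and hence for $|P|$. By Cauchy–Schwarz and (21),
$$P^2\le0.2\,(1.4+2.6\,S^2)\le0.2\,(4-H).$$
Adding the two estimates proves the lemma. ∎

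## Appendix B. Proof of Proposition 5

**Part (a).** Let $\kappa\in[0.995,1.001]$, $t=s-s_0$ and $P=-2G_n=R-2h_nJ$, with $0\le2h_n\le1/4$. Define
$$\Theta(t):=R''-\frac{2|R'|}{t+28}=\frac{4(t^3+84t^2-6t-56)}{(2+t^2)^3(t+28)} .$$
We claim that $J''\le4\Theta$ for $t\ge1.75$.

On $[1.75,3]$ the cubic is at least $38(2+t^2)$, so $\Theta\ge0.04$. By (4), $J''\le\kappa^2e^{-2}<0.16$.

For $t\ge3$ we have $\Theta\ge200/(t+2)^5$. After clearing denominators, this reads
$$4t^8+t^5(176t^2-2104t+7000)+\big(5096t^5-9600t^4+13728t^3-76288t^2-20288t-51968\big)\ge0 .$$
The quadratic has negative discriminant. The last group is positive at $t=3$, and its quotient by $t^3$ is increasing for $t\geq3$.

On the other side, $j''(1+y)\le\frac{\beta\alpha^2}{\beta-\alpha}e^{-\alpha y}$ and $\kappa s-1\ge\kappa(t+2)-2.001$. Maximizing in $t$ gives
$$(t+2)^5J''\le\kappa^{-3}\Big(\frac5e\Big)^5\frac\beta{\beta-\alpha}\,\frac{e^{2.001\alpha}}{\alpha^3}<800 .$$
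Here we used $\frac\beta{\beta-\alpha}\cdot\frac{e^{2\alpha}}{\alpha^3}\le37$. The first factor decreases with $b$ and the second increases. The product is at most $1.8\cdot19.77$ for $b\in[1.5,1.8]$, and at most $1.447\cdot25.54$ for $b\in[1.8,2]$. The claim is proved.

It follows that $P''\ge2|R'|/(t+28)>0$ for $t\ge1.75$. Since $P\to0$ at infinity and $J'\le0$ in this range, we get $0<P\le R$ and $R'\le P'<0$. As $s+3n^2\ge t+28$, the function $(s+3n^2)^2P'$ is nondecreasing. Now $\ell_n'=(4n^2)^2/(s+3n^2)^2$, so integration from $n^2$ gives
$$P(s)\ge P(n^2)+P'(n^2)\,\ell_n(s)\qquad(t\ge1.75).$$
This also holds for $t\le1.75$. There the left side is at least $R-1/4\ge0.145$, while the right side is at most $R_n+\frac43n^2|R_n'|\le0.12$.

This is the inequality in (a), and letting $s\to\infty$ gives $g_n\le4n^2d_n$. Finally $0<d_n\le|R_n'|/2$, with $\sum_{n\ge3}|R_n'|\le0.0078$ and $\sum_{n\ge3}n^2|R_n'|\le0.077$.

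**Part (b).** The bound $G_1(1)\ge j(\kappa)-1/2\ge0.499$ is immediate. Since $\sum R_n'=0$, we have $N(1)=0$ and $N'(1)=-\vartheta$. First take $\kappa=\kappa_0\in(0.995,1]$, so that $N'(1)=0$. We consider three ranges of $s$.

*For $0\le s\le1.15$.* Formula (4) and the inequality $(1-y)e^{-y}\ge1-2y$ give $-J''\ge0.99\cdot0.854\,(1-2.311\cdot0.15)>0.55$. Since $R''\ge-1$ and $H$ is concave, $N''\ge0.05$.

*For $1.15\le s\le4$.* Put $y=s-1$, so that $0.96y\le\kappa s-1\le y$. On $[0,3]$ we have $e^{-1.156y}(2+y^2)^2\ge2.75$, as one checks at the endpoints and at the roots of $4y=1.156(2+y^2)$. By (4) and Jensen's inequality, $-J'\ge2.24\,y/(2+y^2)^2$. Also $|R'|/2\le2.03\,y/(2+y^2)^2$. Hence
$$N'\ge\frac{0.21\,y}{(2+y^2)^2}-0.0039>0 .$$

*For $s\ge4$.* Here
$$N\ge0.499-1.8\,e^{-0.462(0.995s-1)}-\min\big(0.0039(s-1),\,0.48\big)\ge0.01 .$$

So $N\ge2c\,\ell^2$ at $\kappa_0$, for some $c>0$. For general $\kappa$, the function $N+\vartheta\ell$ has a double zero at $s=1$. It depends continuously on $\kappa$, uniformly on $[0,\infty)$ and in $C^2$ near $s=1$. Hence $N+\vartheta\ell\ge c\,\ell^2$ for $\kappa$ near $\kappa_0$. ∎
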